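\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\relu}{{\rm ReLU}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathcal C}
\newcommand{\HH}{\mathcal H}
\newcommand{\T}{\mathcal T}
\newcommand{\E}{\mathcal E}

\begin{document}

\title{Rigidity of Exponential Approximation by\\ ReLU Deep Neural Networks on Hierarchical Meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The ReLU deep neural network (DNN) for $x^2$ generates a hierarchical mesh by composing scalar piecewise linear maps. We determine which other smooth functions can be approximated exponentially fast in this way when all weights are free. First, for networks that pass one scalar from layer to layer and collect their output from all layers, we prove that the best uniform error with $N$ neurons has exact order $N^{-3}$ for every non-quadratic $C^3$ function. We also extend the rigidity to sums of such networks, as used for $xy$. Second, we show that in $L^p$ with $p<\infty$ exactly one further family, the logarithms, can be approximated exponentially fast. Finally, we consider ReLU DNNs of any fixed width whose activation patterns follow such a mesh. For an analytic function, they achieve an exponential rate in the depth if and only if the function is an exponential polynomial in $x$ or in $\log|x-x_0|$. For every other analytic function the rate is at most algebraic.
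\end{abstract}

\section{Introduction}\label{sec:intro}
Much of the approximation theory of deep neural networks (DNNs) with the activation function $\relu(x)=\max\{0,x\}$ rests on one example. Repeated folding of an interval creates exponentially many linear regions~\cite{montufar,telgarsky}, and Yarotsky~\cite{yarotsky} observed that a weighted sum of the resulting sawtooth functions converges exponentially fast to $x^2$. Products follow by polarization and polynomials by repeated multiplication. This leads to rates for analytic functions~\cite{ewang,osz,lsw}. The sawtooth functions also reproduce the Takagi class~\cite{ddfhp}, and related recursions reproduce polynomials~\cite{despres} and refinable functions~\cite{refinable}. One would like to know which smooth functions can take the place of $x^2$ at the start of this theory.

He, Li, and Xu~\cite{hlx} identified the network for $x^2$ with the hierarchical basis interpolant and asked whether its super-approximation property can be extended. They proved that a $C^3$ function given by a series in the iterates of the tent map is quadratic, and they concluded that networks with this structure reach an exponential rate only for quadratic functions. In their theorem, however, all hidden weights are fixed. Huang and Zhang~\cite{hz} recently replaced the tent map by an arbitrary piecewise linear map, under the conditions that the same map is used in every layer and that the output weights form a geometric sequence. Both results concern the exact sum of one infinite series. They do not cover weights that change with the layer or with the accuracy, they give no rate for non-quadratic functions, and they do not allow additional channels.

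In this paper, we remove all of these restrictions. We begin with \emph{chain networks}, which keep the wiring of the network for $x^2$ but have arbitrary depth, layer sizes, and weights. For every non-quadratic $C^3$ function, we show that their best error with $N$ neurons has exact order $N^{-3}$ in $L^\infty$ and $N^{-2}$ in $W^{1,p}$ (Theorem~\ref{thm:uniform}). These are the orders of quadratic finite elements. The result contains the rigidity theorems of~\cite{hlx,hz}, and its rigidity part extends to the sums of chains that approximate $xy$ (Theorem~\ref{thm:ridge}). The obstruction comes from the continuity of the folding maps, and it does not fully survive in weaker norms. In $L^p$ with $p<\infty$, the functions approximated exponentially fast are exactly the quadratics and the logarithms (Theorem~\ref{thm:Lp}).

Our most general result concerns \emph{hierarchical networks}. These are fully connected ReLU DNNs of arbitrary width in which only the activation pattern has to be governed by a scalar composition. An analytic function can be approximated exponentially fast by such networks of some fixed width if and only if it is a finite sum
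\[
\sum_j p_j(x)e^{\lambda_jx}\qquad\text{or}\qquad \sum_j p_j(\log|x-x_0|)\,|x-x_0|^{\lambda_j},
\]
with polynomials $p_j$ and complex numbers $\lambda_j$. For all other analytic functions the rate is at most algebraic, even in $L^1$ (Theorem~\ref{thm:main}). For $1/(1+x^2)$ we give an explicit bound in both width and depth (Theorem~\ref{thm:runge}). Hierarchical networks are related to tensor trains and weighted automata on the dyadic mesh. In that setting, exponentials and polynomials have bounded rank~\cite{khoromskij,oseledets}, and the smooth functions computed by one fixed automaton are polynomials~\cite{ck,dks}. Here the mesh itself is free, and only approximation is assumed. Our lower bounds do not apply to unrestricted ReLU DNNs.

The rest of the paper has the following plan. Section~\ref{sec:prelim} defines the meshes and the two network classes. Section~\ref{sec:uniform} treats chain networks in the uniform and Sobolev norms, and Section~\ref{sec:Lp} treats them in $L^p$. Section~\ref{sec:wide} contains the classification for arbitrary width, and Section~\ref{sec:conclusion} lists some remaining questions.

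\section{Preliminary results on meshes and ReLU DNNs}\label{sec:prelim}
In this section, we describe the meshes that a composition of scalar maps can generate and the networks attached to them. We write CPWL for a continuous piecewise linear function with finitely many knots.

\subsection{Hierarchical meshes generated by composition}
A \emph{generator} of depth $L$ consists of finite sets $K_\ell\subset\R$ and CPWL maps $T_\ell:\R\to\R$ with knots in $K_\ell$, for $\ell=1,\dots,L$. Its \emph{size} is $\sum_\ell|K_\ell|$. The closures of the components of $\R\setminus K_\ell$ are the \emph{pieces} of level $\ell$. We set
\begin{equation}
h_0(x)=x,\qquad h_\ell=T_\ell\circ h_{\ell-1}.
\end{equation}
A generator defines nested meshes $\T_0,\dots,\T_L$. The mesh $\T_0$ has the single element $[0,1]$. To obtain $\T_\ell$, we cut each element of $\T_{\ell-1}$ on which $h_{\ell-1}$ is not constant at the points where $h_{\ell-1}(x)\in K_\ell$. By induction, $h_{\ell-1}$ maps each element of $\T_\ell$ into one piece of level $\ell$, and $h_\ell$ is affine on that element.

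For example, let $K_\ell=\{1/2\}$ and $T_\ell(t)=g(t):=1-|2t-1|$. Then $\T_\ell$ is the uniform mesh of size $2^{-\ell}$, and $h_\ell$ is the sawtooth function $g_\ell$. The function
\begin{equation}\label{eq:square}
s_L(x)=x-\sum_{\ell=1}^L4^{-\ell}g_\ell(x)
\end{equation}
is the interpolant of $x^2$ on $\T_L$, and by~\cite{yarotsky,hlx},
\begin{equation}\label{eq:squareerror}
\|x^2-s_L\|_{L^\infty(0,1)}=4^{-L-1},\qquad \|2x-s_L'\|_{L^\infty(0,1)}\le2^{-L}.
\end{equation}

\subsection{Two classes of ReLU DNNs}
The class $\C_N$ of \emph{chain networks} consists of all functions
\begin{equation}\label{eq:chain}
u(x)=\sum_{\ell=1}^L\varphi_\ell(h_{\ell-1}(x)),
\end{equation}
where the generator has any depth and size at most $N$, and $\varphi_\ell$ is any CPWL function with knots in $K_\ell$. Layer $\ell$ thus has the neurons $\relu(h_{\ell-1}-k)$, $k\in K_\ell$, together with a linear connection. It passes one affine combination of these to the next layer and another to the output. We have $s_L\in\C_L$. The class $\C_N$ is invariant under scalar multiplication, addition of affine functions, and affine changes of the variable.

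We define the tails of \eqref{eq:chain} by
\begin{equation}\label{eq:tail}
F_L=0,\qquad F_{\ell-1}=\varphi_\ell+F_\ell\circ T_\ell.
\end{equation}
Then $u=F_0$, and $u-F_\ell\circ h_\ell$ is affine on each element of $\T_\ell$.

Next, consider a standard ReLU DNN on $[0,1]$ with $L$ hidden layers of width at most $w$:
\begin{equation}\label{eq:dnn}
z_0=x,\qquad z_\ell=\relu(W_\ell z_{\ell-1}+b_\ell),\qquad u=W_{L+1}z_L+b_{L+1}.
\end{equation}
We call it \emph{hierarchical} if there is a generator with $|K_\ell|\le w$ that has the following property. For each $\ell$ and each piece $J$ of level $\ell$, each component of $W_\ell z_{\ell-1}+b_\ell$ is either nonnegative throughout or nonpositive throughout the set
\[
\{x\in[0,1]:h_{\ell-1}(x)\in J\}.
\]
On this set, $\relu$ acts in layer $\ell$ as a fixed diagonal matrix with entries $0$ and $1$. In particular, $z_\ell$ is affine on each element of $\T_\ell$.

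We denote the class of outputs of hierarchical networks by $\HH_L^w$. The matrices $W_\ell$ may be dense and arbitrarily large, and the network need not compute $h_\ell$. A chain network of depth $L$ with $|K_\ell|\le n$ belongs to $\HH_L^{n+2}$, since $h_{\ell-1}$ and the partial sum in \eqref{eq:chain} can be carried by two neurons that large biases keep active.

\section{Chain networks and the functions $x^2$ and $xy$}\label{sec:uniform}
In this section, we find the exact approximation order of $\C_N$. Counting linear regions cannot give an algebraic lower bound, because a chain network can have $2^N$ of them. We use instead a signed count that changes sign under reflection, so that the copies created by a fold cancel.

\subsection{A quantity that composition cannot amplify}
For a continuous function $F$ and an interval $J=[x,x+3t]$ with $t>0$, let
\[
\Delta_JF=F(x+3t)-3F(x+2t)+3F(x+t)-F(x).
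\]
Fix $\tau>0$. We call $J$ \emph{positive} for $F$ if $\Delta_JF>\tau$ and \emph{negative} if $\Delta_JF<-\tau$. For $x\le y$, let $n_+(F;x,y)$ be the largest number of positive subintervals of $[x,y]$ with disjoint interiors, and define $n_-$ in the same way for negative intervals. Both numbers are finite by uniform continuity. We set
\[
\chi(F;x,y)=n_+(F;x,y)-n_-(F;x,y),\qquad \chi(F;y,x)=-\chi(F;x,y).
\]
This definition is modeled on the counting quasimorphisms of geometric group theory~\cite{brooks,ef}, with intervals in place of subwords.

\begin{lemma}\label{lem:count}
If $u\in\C_N$, then $|\chi(u;x,y)|\le2N$ for all $x,y\in\R$ and all $\tau>0$.
\end{lemma}

\begin{proof}
Let $x\le y\le z$. In a family of intervals with disjoint interiors, at most one has $y$ in its interior. Hence
\[
0\le n_\pm(F;x,z)-n_\pm(F;x,y)-n_\pm(F;y,z)\le1,
\]
and therefore
\begin{equation}\label{eq:additive}
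|\chi(F;x,y)+\chi(F;y,z)+\chi(F;z,x)|\le1.
\end{equation}
The left-hand side is invariant under permutations of $x,y,z$, so \eqref{eq:additive} holds for points in any order.

Next, if $\varphi$ and $T$ are affine between $x$ and $y$, then
\begin{equation}\label{eq:invariant}
\chi(\varphi+F\circ T;x,y)=\chi(F;T(x),T(y)).
\end{equation}
Indeed, $\Delta_J\varphi=0$. An increasing $T$ preserves positive and negative intervals. A decreasing $T$ exchanges them and also reverses the endpoints. If $T$ is constant, both sides vanish.

Now fix $\ell$ and $x,y$. Let $t_0=x$ and $t_{n+1}=y$, and let $t_1,\dots,t_n$ be the points of $K_\ell$ strictly between them, listed from $x$ to $y$. By \eqref{eq:tail} and \eqref{eq:invariant},
\[
\sum_{i=0}^n\chi(F_{\ell-1};t_i,t_{i+1})=\sum_{i=0}^n\chi(F_\ell;T_\ell(t_i),T_\ell(t_{i+1})).
\]
Applying \eqref{eq:additive} $n$ times to each side, we obtain
\[
|\chi(F_{\ell-1};x,y)-\chi(F_\ell;T_\ell(x),T_\ell(y))|\le2|K_\ell|.
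\]
We use this with $h_{\ell-1}(x),h_{\ell-1}(y)$ in place of $x,y$ and sum over $\ell$. Since $F_0=u$ and $F_L=0$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $I$ be a compact interval, and let $f\in C^3(I)$ satisfy $|f'''|\ge\mu>0$. For $N\ge1$ and $u\in\C_N$,
\begin{equation}
\|f-u\|_{L^\infty(I)}\ge\frac{\mu|I|^3}{432(2N+1)^3},\qquad
\|f'-u'\|_{L^1(I)}\ge\frac{\mu|I|^3}{6912N^2}.
\end{equation}
\end{lemma}

\begin{proof}
We may assume $f'''\ge\mu$, so that $\Delta_Jf\ge\mu(|J|/3)^3$ for every $J\subset I$.

Let $\varepsilon=\|f-u\|_{L^\infty(I)}>0$, and take $\tau=8\varepsilon$. Since $|\Delta_J(f-u)|\le\tau$, no subinterval of $I$ is negative for $u$. Divide $I$ into $2N+1$ equal intervals. By Lemma~\ref{lem:count}, one of them is not positive for $u$. For this interval $J$,
\[
\mu\Big(\frac{|I|}{3(2N+1)}\Big)^3\le\Delta_Jf\le16\varepsilon,
\]
which is the first estimate.

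Now let $\eta=\|f'-u'\|_{L^1(I)}$, and take $\tau=\frac\mu2(|I|/(12N))^3$. We have $|\Delta_J(f-u)|\le2\int_J|f'-u'|$. Hence, among intervals with disjoint interiors, at most $2\eta/\tau$ satisfy $|\Delta_J(f-u)|\ge\tau$. This gives $n_-\le2\eta/\tau$ for $u$ on $I$. If we divide $I$ into $4N$ equal intervals, each has $\Delta_Jf\ge2\tau$, so $n_+\ge4N-2\eta/\tau$. Lemma~\ref{lem:count} yields $4N-4\eta/\tau\le2N$. Thus $\eta\ge N\tau/2$, which is the second estimate.
\end{proof}

\subsection{Can other weights extend the result for $x^2$?}
The next theorem shows that they cannot, and it identifies what they achieve instead.

\begin{theorem}\label{thm:uniform}
Let $f\in C^3[0,1]$. If $f$ is a polynomial of degree at most two, then $\inf_{u\in\C_N}\|f-u\|_{L^\infty(0,1)}\le C4^{-N}$. Otherwise, there are constants $c,C>0$, depending only on $f$, such that for all $N\ge1$ and $1\le p\le\infty$,
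\begin{align}
cN^{-3}&\le\inf_{u\in\C_N}\|f-u\|_{L^\infty(0,1)}\le CN^{-3},\\
cN^{-2}&\le\inf_{u\in\C_N}\|f-u\|_{W^{1,p}(0,1)}\le CN^{-2}.
\end{align}
\end{theorem}

\begin{proof}
The quadratic case follows from \eqref{eq:squareerror}. Otherwise, $f'''$ is bounded away from zero on some interval, and Lemma~\ref{lem:lower} gives both lower bounds.

For the upper bounds, take the uniform mesh with $M$ elements $[x_i,x_{i+1}]$. Let $q_1$ be the linear interpolant of $f$, and let $q_2$ be its quadratic interpolant at the endpoints and midpoints. The standard estimates are $\|f-q_2\|_\infty\le CM^{-3}$ and $\|f'-q_2'\|_\infty\le CM^{-2}$. Let $\rho(x)$ be the distance from $x$ to the nearest node $x_i$. On the $i$th element,
\[
q_2=q_1-c_i(x-x_i)(x_{i+1}-x)=\big(q_1-c_i\rho/M\big)+c_i\rho^2,
\]
where $|c_i|\le B:=\|f''\|_\infty$. On that element, define
\[
\varphi=q_1-c_i\rho/M,\qquad T_1={\rm sign}(c_i)\sqrt{|c_i|/B}\,\rho.
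\]
Since $\rho$ vanishes at the nodes, both functions are CPWL, with knots among the $2M-1$ interior nodes and midpoints. Moreover, $|T_1|\le1$, $|T_1'|\le1$, and
\[
q_2=\varphi+B\,T_1|T_1|.
\]
Replace $g$ in \eqref{eq:square} by its odd extension from $[0,1]$ to $[-1,1]$, which has the two knots $\pm1/2$. This gives $\tilde s_M\in\C_{2M}$, which approximates $t|t|$ on $[-1,1]$ with the errors \eqref{eq:squareerror} for $L=M$. Then $u=\varphi+B\,\tilde s_M\circ T_1$ belongs to $\C_{4M}$, and $\|u-q_2\|_{W^{1,\infty}}\le C2^{-M}$. We take $M=\lfloor N/4\rfloor$ and enlarge $C$ to cover $N<4$.
\end{proof}

For instance, no chain network with $N$ neurons approximates $x^3$ on $[0,1]$ with uniform error below $1/(72(2N+1)^3)$. The partial sums of the series in~\cite{hlx,hz} are chain networks of size $O(L)$, and they converge exponentially fast when the sum is in $C^3[0,1]$. Theorem~\ref{thm:uniform} therefore recovers both rigidity theorems.

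\subsection{Sums of chains in several variables}
The network for $xy$ in~\cite{yarotsky,hlx} is a sum of three chains, in the variables $x$, $y$, and $x+y$. Such sums approximate every quadratic polynomial in two variables exponentially fast. We now prove a converse for any fixed set of directions.

We write $\Delta_t^m$ for the $m$th forward difference with step $t$. We use Whitney's theorem~\cite{whitney}: the uniform distance from $F\in C(I)$ to the polynomials of degree less than $m$ is at most
\[
C_m\sup\{|\Delta_t^mF(s)|:s,\,s+mt\in I\}.
\]

\begin{theorem}\label{thm:ridge}
Let $\xi_1,\dots,\xi_m\in\R^d$ be nonzero and pairwise nonparallel, and let $f\in C^3([-1,1]^d)$. Suppose that there are $N_k\ge1$ and $u_{i,k}\in\C_{N_k}$ for which
\[
\varepsilon_k:=\Big\|f(x)-\sum_{i=1}^mu_{i,k}(\xi_i\cdot x)\Big\|_{L^\infty([-1,1]^d)}
\]
satisfies $N_k^3\varepsilon_k\to0$ as $k\to\infty$. Then $f$ is a polynomial of degree at most two.
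\end{theorem}

\begin{proof}
It suffices to prove this near each interior point, which we translate to the origin. Fix $i$. Choose $v_1,\dots,v_m\in\R^d$ with $\xi_i\cdot v_j=1$ for all $j$ and $\xi_j\cdot v_j=0$ for $j\ne i$. Let $Q_t$ be the product of the forward differences with steps $tv_1,\dots,tv_m$. It annihilates all terms of the sum except the $i$th. For a sufficiently small interval $I=[-\rho,\rho]$, we obtain
\begin{equation}\label{eq:ridge}
|\Delta_t^mu_{i,k}(s)-(Q_tf)(sv_i)|\le2^m\varepsilon_k\qquad(s,\,s+mt\in I).
\end{equation}
By Whitney's theorem, the distance between $u_{i,k}$ and $u_{i,k'}$ in $C(I)$ modulo polynomials of degree less than $m$ is at most $C(\varepsilon_k+\varepsilon_{k'})$. This quotient space is complete. Hence there are $f_i\in C(I)$ and polynomials $p_k$ of degree less than $m$ with
\[
\|u_{i,k}-f_i-p_k\|_{L^\infty(I)}\le C\varepsilon_k.
\]
Passing to the limit in \eqref{eq:ridge} gives $\Delta_t^mf_i(s)=(Q_tf)(sv_i)$. We integrate this identity in $t$ against a smooth function with integral one and small support near zero. The right-hand side remains $C^3$ in $s$, and all terms on the left except $(-1)^mf_i(s)$ become smooth. Thus $f_i\in C^3(I')$, where $I'=[-\rho/2,\rho/2]$.

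Let $G_k=(f_i+p_k)'''$. Lemma~\ref{lem:lower} shows that
\begin{equation}\label{eq:minG}
|J|^3\min_J|G_k|\le CN_k^3\varepsilon_k\to0
\end{equation}
for every compact interval $J\subset I'$. It follows that $G_k\to0$ uniformly on $I'$. Indeed, the $G_k$ lie in a fixed finite-dimensional space of continuous functions. If $\|G_k\|_\infty\ge c>0$ along a subsequence, then $G_k/\|G_k\|_\infty$ has a nonzero uniform limit along a further subsequence, which contradicts \eqref{eq:minG}.

Therefore, for each $i$, the uniform distance on $I'$ from $u_{i,k}$ to the polynomials of degree at most two tends to zero. Near the origin, $f$ is then a uniform limit of polynomials of degree at most two, so it is one itself.
\end{proof}

\section{Chain networks in $L^p$ and the function $\log x$}\label{sec:Lp}
A continuous map that traverses an interval twice in the same direction must also traverse it once in the opposite direction. This is the cancellation behind Lemma~\ref{lem:count}. In $L^p$, the reverse traversal can be confined to a set of small measure, so we need a different argument. In this section, we show that every generated mesh has many well-separated elements that the later layers cannot distinguish.

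\subsection{Repeated elements of a hierarchical mesh}
The proof of the next lemma classifies elements by their images, as in Hofbauer's construction for interval maps~\cite{hofbauer}.

\begin{lemma}\label{lem:repeat}
Let $f\in C^2[0,1]$, and let $\Omega\subset[0,1]$ be a closed interval of positive length on which $f''$ does not vanish. There is $c_0\in(0,1)$, depending only on $f$ and $\Omega$, with the following property. Consider a generator of depth $L$ and size at most $N$, where $N\ge1$, and a function $u$ that is affine on each element of $\T_L$. Suppose that
\begin{equation}\label{eq:hyp}
M\ge2,\qquad 0<\delta\le\frac{c_0}{MN^2},\qquad \varepsilon:=\|f-u\|_{L^1(0,1)}\le c_0\delta^3.
\end{equation}
Then there are a level $\ell$ and intervals $[x_j,x_j+\lambda_j]\subset\Omega$, $j=1,\dots,M$, such that
\begin{enumerate}
\item[\rm(a)] $c_0\delta/N\le\lambda_j\le\delta$, and $|x_i-x_j|\ge c_0/(MN^2)$ for $i\ne j$;
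\item[\rm(b)] $\int_0^1|(f-u)(x_j+\lambda_jt)|\,dt\le\varepsilon/c_0$;
\item[\rm(c)] each interval lies in an element of $\T_{\ell-1}$, and $h_{\ell-1}(x_j+\lambda_jt)$ is independent of $j$ for every $t\in[0,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
We restrict all meshes to $\Omega$, write $\omega=|\Omega|$, and require $c_0\le\omega/24$. Call an element \emph{long} if its length exceeds $\delta$. The element $\Omega$ is long. On a subinterval of $\Omega$ of length $\delta$, the $L^1$ distance from $f$ to the affine functions is at least $c_1\delta^3$, with $c_1=c_1(f,\Omega)>0$. This follows by testing against the second derivative of a rescaled nonnegative bump function. We also require $c_0<c_1$, so that $\T_L$ has no long element.

Consequently, the elements that are not long but have a long parent form a partition $\mathcal S$ of $\Omega$. There are at most $\omega/\delta$ long elements in $\T_{\ell-1}$. Each one that is cut has at most $|K_\ell|+1\le2|K_\ell|$ children. Hence $|\mathcal S|\le2N\omega/\delta$.

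We discard from $\mathcal S$ the elements shorter than $\delta/(8N)$, which have total length at most $\omega/4$. We also discard those on which the mean of $|f-u|$ exceeds $4\varepsilon/\omega$, which again have total length at most $\omega/4$. The remaining elements have total length at least $\omega/2$.

To a remaining element $[x,y]$ created at level $\ell$, we assign the \emph{type}
\[
(\ell,\,h_{\ell-1}(x),\,h_{\ell-1}(y)).
\]
The values of $h_{\ell-1}$ at the nodes of $\T_\ell$ lie in the set $Y_\ell$ defined by
\[
Y_1=\partial\Omega\cup K_1,\qquad Y_{\ell+1}=T_\ell(Y_\ell)\cup K_{\ell+1},
\]
and $|Y_\ell|\le N+2$. At least one of the two values in a type belongs to $K_\ell$. The number of types is therefore at most $2N(N+2)\le6N^2$. Thus the remaining elements of some type have total length at least $\omega/(12N^2)$.

Put $s=\omega/(24MN^2)\ge\delta$. We repeatedly select the leftmost element of this type, say with left endpoint $x$, and remove all elements with left endpoint in $[x,x+s)$. Each step removes a total length of at most $2s$, so at least $M$ elements are selected. They satisfy (a) and (b). They also satisfy (c), because the affine functions $t\mapsto h_{\ell-1}(x_j+\lambda_jt)$ agree at $t=0$ and $t=1$.
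\end{proof}

\subsection{Uniform and geometric meshes}\label{sec:geometric}
Two families of meshes will provide all the remaining exponential rates. Let $a$ be an affine function that is positive on $[0,1]$, and put
\begin{equation}
D=a(x)\frac{d}{dx},\qquad \sigma(x)=\int_0^x\frac{dy}{a(y)}.
\end{equation}
Define $\beta_\ell\in(0,1]$ by $\sigma(\beta_\ell)=2^{-\ell}\sigma(1)$. Then $\beta_0=1$ and $\beta_\ell\le C2^{-\ell}$. The increasing affine map
\[
\theta_\ell(t)=\beta_\ell+\frac{a(\beta_\ell)}{a(0)}\,t
\]
satisfies $a\circ\theta_\ell=\theta_\ell'\,a$. It follows that
\begin{equation}\label{eq:flow}
\sigma\circ\theta_\ell=\sigma+\sigma(\beta_\ell),\qquad D(v\circ\theta_\ell)=(Dv)\circ\theta_\ell.
\end{equation}
In particular, $\theta_\ell$ maps $[0,\beta_\ell]$ onto $[\beta_\ell,\beta_{\ell-1}]$ for $\ell\ge1$. Bisection in the coordinate $\sigma$ gives uniform meshes if $a$ is constant and geometric meshes otherwise.

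\subsection{Squares and logarithms are the only exceptions}

\begin{theorem}\label{thm:Lp}
Let $f\in C^4[0,1]$ and $1\le p<\infty$. If $f$ differs by an affine function from a multiple of $x^2$, or from a multiple of $\log|x-x_0|$ with $x_0\in\R\setminus[0,1]$, then
\[
\inf_{u\in\C_N}\|f-u\|_{L^p(0,1)}\le C2^{-N/2}.
\]
Otherwise, this infimum is at least $cN^{-12}$ for all $N\ge1$, where $c=c(f)>0$.
\end{theorem}

\begin{proof}
For the upper bound, it remains to treat $f=\sigma$ with $a(x)=|x-x_0|$. We use the classical digit-by-digit method for logarithms (see~\cite{muller}). First allow jumps, and define
\[
(T_\ell(t),\varphi_\ell(t))=
\begin{cases}
(t,\,0),&t\le\beta_\ell,\\
(\theta_\ell^{-1}(t),\,\sigma(\beta_\ell)),&t>\beta_\ell.
\end{cases}
\]
Then $h_\ell(x)\in[0,\beta_\ell]$ for $x\in[0,1]$, and \eqref{eq:flow} gives
\[
\sigma(x)-\sum_{\ell=1}^L\varphi_\ell(h_{\ell-1}(x))=\sigma(h_L(x))\in[0,2^{-L}\sigma(1)].
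\]
Now replace each jump by linear interpolation on $[\beta_\ell,\beta_\ell+\eta]$. This gives a network in $\C_{2L}$ that is bounded by $\sigma(1)$. For each fixed $x$, its value equals the sum above once $\eta$ is small enough. Dominated convergence proves the upper bound.

For the lower bound, it suffices to take $p=1$. Where $f''\ne0$, define
\[
\kappa=f'''/|f''|^{3/2}.
\]
Suppose that $\kappa'$ vanishes wherever it is defined. On a component of $\{f''\ne0\}$, the function $|f''|^{-1/2}$ is then affine, hence bounded. Thus $f''$ cannot tend to zero at an endpoint of that component. So either $f''=0$, or $f''=\pm a^{-2}$ on all of $[0,1]$ with $a$ affine and positive. These are exactly the exceptional functions in the theorem. For any other $f$, we can choose a closed interval $\Omega$ on which neither $f''$ nor $\kappa'$ vanishes. We may assume that $f''>0$ there.

Let $u\in\C_N$ and $\delta=\gamma N^{-2}$, where $0<\gamma\le c_0/2$ will be chosen small. Assume that $\varepsilon=\|f-u\|_{L^1}\le(c_0\delta/N)^4$. Then Lemma~\ref{lem:repeat} applies with $M=2$. Number the intervals so that $\lambda_1\ge\lambda_2$, and note that $\varepsilon\le\lambda_1^4$ by (a). Since $u-F_{\ell-1}\circ h_{\ell-1}$ is affine on the elements of $\T_{\ell-1}$, property (c) shows that
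\[
u(x_1+\lambda_1t)-u(x_2+\lambda_2t)
\]
is affine in $t\in[0,1]$. By (b), the corresponding difference for $f$ is within $O(\lambda_1^4)$ of an affine function in $L^1(0,1)$. Taylor's formula and the equivalence of norms on cubic polynomials give
\[
\lambda_2^kf^{(k)}(x_2)=\lambda_1^kf^{(k)}(x_1)+O(\lambda_1^4),\qquad k=2,3,
\]
with constants depending only on $f$ and $\Omega$. For small $\gamma$, we conclude that
\[
\kappa(x_2)=\frac{\lambda_2^3f'''(x_2)}{(\lambda_2^2f''(x_2))^{3/2}}
=\frac{f'''(x_1)+O(\lambda_1)}{(f''(x_1)+O(\lambda_1^2))^{3/2}}=\kappa(x_1)+O(\delta).
\]
Since $|\kappa'|$ is bounded below on $\Omega$, we get $|x_1-x_2|\le C\gamma N^{-2}$. This contradicts (a) if $\gamma$ is small enough in terms of $f$ and $\Omega$. Hence $\varepsilon>(c_0\gamma)^4N^{-12}$.
\end{proof}

For example, chain networks approximate $\log(1+x)$ exponentially fast in $L^2(0,1)$, while their uniform error has exact order $N^{-3}$.

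\section{Hierarchical ReLU DNNs of arbitrary width}\label{sec:wide}
In this section, we allow any fixed number of interacting channels. Let $\E$ be the set of smooth real functions on $[0,1]$ that satisfy an equation
\begin{equation}\label{eq:ode}
P(D)f=0,\qquad D=a(x)\frac{d}{dx},
\end{equation}
where $P$ is a nonzero real polynomial and $a$ is affine and positive on $[0,1]$. In the coordinate $\sigma$, this equation has constant coefficients. Hence $\E$ consists of the real-valued finite sums
\[
\sum_jp_j(x)e^{\lambda_jx}\qquad\text{and}\qquad\sum_jp_j(\log|x-x_0|)\,|x-x_0|^{\lambda_j},
\]
with complex polynomials $p_j$, complex numbers $\lambda_j$, and $x_0\in\R\setminus[0,1]$.

\begin{theorem}\label{thm:main}
Let $f$ be real analytic in a neighborhood of $[0,1]$.
\begin{enumerate}
\item[\rm(i)] If $f\in\E$ satisfies \eqref{eq:ode} and $w=12(\deg P+1)$, then
\[
\inf_{u\in\HH_L^w}\|f-u\|_{L^\infty(0,1)}\le C2^{-L}\qquad\text{for all }L\ge1.
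\]
\item[\rm(ii)] If $f\notin\E$, then for every $w$ there are $c,B>0$ such that
\[
\inf_{u\in\HH_L^w}\|f-u\|_{L^1(0,1)}\ge cL^{-B}\qquad\text{for all }L\ge1.
\]
\end{enumerate}
\end{theorem}

Part (i) applies to all polynomials and to $e^x$, $\sin x$, $1/(1+x)$, $\sqrt{1+x}$, and $\log(1+x)$. A function in $\E$ has no nonreal singularities, and it has exponential type if it is entire. So part (ii) applies to $\arctan x$, $1/(1+x^2)$, and $e^{-x^2}$.

\subsection{Exponential convergence for functions in $\E$}
The channels will store the restriction of $f$ to the current element, as they do in tensor train representations~\cite{khoromskij,oseledets}. The additional task is to pass continuously from one element to the next while the generator alone controls the activation pattern.

\begin{proof}[Proof of Theorem~\ref{thm:main}\,(i)]
Let $V$ be the space of solutions of $DP(D)v=0$ on the interval $\{a>0\}$. It has dimension $n=\deg P+1$, and it contains $f$ and the constants. By \eqref{eq:flow}, it is invariant under $v\mapsto v\circ\theta_\ell$. Choose $\eta>0$ with $3\eta<\beta_L$ and $L\eta\le2^{-L}$.

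Fix $\ell$, and write $\beta=\beta_\ell$ and $K_\ell=\{\beta-3\eta,\beta-2\eta,\beta-\eta,\beta\}$. We define $T_\ell:[0,\beta_{\ell-1}]\to[0,\beta]$ and linear maps $A_\ell(t):V\to V$ by the following table. An arrow denotes linear interpolation in $t$, and $v(\beta)$ denotes a constant function.
\[
\begin{array}{c|c|c}
t&T_\ell(t)&A_\ell(t)v\\ \hline
{[0,\beta-3\eta]}&0\to\beta&v\\
{[\beta-3\eta,\beta-2\eta]}&\beta&v\to v(\beta)\\
{[\beta-2\eta,\beta-\eta]}&\beta\to0&v(\beta)\\
{[\beta-\eta,\beta]}&0&v(\beta)\to v\circ\theta_\ell\\
{[\beta,\beta_{\ell-1}]}&\theta_\ell^{-1}(t)&v\circ\theta_\ell
\end{array}
\]
Both are continuous in $t$, and we extend $T_\ell$ to $\R$ without new knots. From the table,
\begin{equation}\label{eq:step}
(A_\ell(t)v)(T_\ell(t))=v(t^*),\qquad |t^*-t|\le3\eta,
\end{equation}
where $t^*=T_\ell(t)$ in the first row, $t^*=\beta$ in the three middle rows, and $t^*=t$ in the last row. By \eqref{eq:flow}, we also have
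\begin{equation}\label{eq:stable}
\max_{[0,\beta_\ell]}|D(A_\ell(t)v)|\le\max_{[0,\beta_{\ell-1}]}|Dv|.
\end{equation}

For an input $x$, put $v_0=f$ and $v_\ell=A_\ell(h_{\ell-1}(x))v_{\ell-1}$, and define $u(x)=v_L(0)$. By \eqref{eq:stable}, each $v_\ell$ is Lipschitz on $[0,\beta_\ell]$ with constant $\Lambda=\max_{[0,1]}|Df|/\min_{[0,1]}a$. Applying \eqref{eq:step} $L$ times, we get
\[
|f(x)-u(x)|\le|v_0(h_0(x))-v_L(h_L(x))|+\Lambda\beta_L\le3L\eta\Lambda+\Lambda\beta_L\le C2^{-L}.
\]

It remains to show that $u\in\HH_L^{12n}$. Identify $V$ with $\R^n$. Let $E$ be a constant matrix with positive entries so large that all entries of $A_\ell(t)+E$ are nonnegative for all $\ell$ and $t$. Write $v_0=v_0^+-v_0^-$ with $v_0^\pm\ge0$, and define
\[
y_0=\begin{pmatrix}v_0^+\\v_0^-\end{pmatrix},\qquad
y_\ell=\tilde A_\ell(h_{\ell-1})\,y_{\ell-1},\qquad
\tilde A_\ell=\begin{pmatrix}A_\ell+E&E\\E&A_\ell+E\end{pmatrix}.
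\]
Then $y_\ell\ge0$, and $v_\ell$ is the difference of the two halves of $y_\ell$.

In each row of the table, one of $T_\ell$ and $A_\ell$ is constant. Therefore the entries of both $\tilde A_\ell$ and $T_\ell\tilde A_\ell$ are CPWL with knots in $K_\ell$. On $[0,\beta_{\ell-1}]$, they are linear combinations of $1$ and $\relu(t-k)$ for $k\in K_\ell\cup\{0\}$. It follows that the components of $y_\ell$ and $h_\ell y_\ell$ are linear combinations of the $12n$ neurons
\[
\relu(y)=y,\qquad \relu(h_{\ell-1}y-ky)=y\,\relu(h_{\ell-1}-k),
\]
where $y$ runs over the components of $y_{\ell-1}$ and $k\in K_\ell\cup\{0\}$. Since $y_0$ and $h_0y_0$ are affine in $x$, this defines a network of the form \eqref{eq:dnn} with output $u$. It is hierarchical because $y\ge0$ and $h_{\ell-1}\ge0$.
\end{proof}

\subsection{Why there are no other functions}
The proof of part (ii) has three steps. We show that repeated elements force linear relations between rescaled copies of $u$. We then classify the functions for which such relations hold exactly along a curve. Finally, we pass from exact to approximate relations.

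\begin{lemma}\label{lem:rank}
Let $u\in\HH_L^w$. Suppose that the intervals $[x_j,x_j+\lambda_j]$ satisfy property {\rm(c)} of Lemma~\ref{lem:repeat} for its generator. Then the functions $t\mapsto u(x_j+\lambda_jt)$ on $[0,1]$ span a space of dimension at most $2w+1$.
\end{lemma}

\begin{proof}
Since $z_{\ell-1}$ is affine on each interval, we can write $z_{\ell-1}(x_j+\lambda_jt)=p_j+tq_j$. For fixed $t$ and $k\ge\ell$, the value $h_{k-1}(x_j+\lambda_jt)$ is independent of $j$. Thus $\relu$ acts in layer $k$ as the same diagonal matrix for all $j$. Hence
\[
u(x_j+\lambda_jt)=G(t)\cdot(p_j+tq_j)+G_0(t),
\]
where $G$ has at most $w$ components and $G,G_0$ are independent of $j$. These functions lie in the span of $G_0$ and the components of $G$ and $tG$.
\end{proof}

\begin{lemma}\label{lem:exact}
Let $f$ be real analytic near $[0,1]$. Let $U\subset(0,1)$ be an open interval, and let $a:U\to(0,\infty)$ be analytic. Suppose that the germs at $t=0$ of
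\[
f_x(t):=f(x+a(x)t),\qquad x\in U,
\]
span a finite-dimensional space $V$. Then $f\in\E$.
\end{lemma}

\begin{proof}
Polynomials belong to $\E$, so assume that $f$ is not a polynomial. An element of $V$ is determined by a fixed finite set of its Taylor coefficients. Hence $x\mapsto f_x$ is an analytic curve in $V$. In particular, all derivatives $\partial_x^kf_x$ lie in $V$, and the restriction of the curve to any subinterval of $U$ still spans $V$.

We first show that $a$ is affine. Suppose that it is not. By the chain rule, for fixed $x$,
\[
\partial_x^kf_x(t)=\Big(\frac{1+a'(x)t}{a(x)}\Big)^kf_x^{(k)}(t)+\sum_{i<k}p_{k,i}(t)f_x^{(i)}(t),
\]
with polynomials $p_{k,i}$. The germs $\partial_x^kf_x$, $k\ge0$, are linearly dependent. Thus $f_x$ solves a linear differential equation with polynomial coefficients whose leading coefficient is a power of $1+a'(x)t$. A solution extends analytically across every point at which this coefficient is nonzero. So the radius of convergence of $f_x$ is either infinite or equal to $1/|a'(x)|$.

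The function $|a'|$ takes infinitely many values, and power series with distinct finite radii of convergence are linearly independent. Hence some $f_x$ has infinite radius, which means that $f$ is entire.

Since $a$ is not constant, there are $y\in U$, $q>1$, and a subinterval of $U$ on which $a\le a(y)/q$. Write $f_y$ as a linear combination of finitely many $f_{x_j}$ with $x_j$ in this subinterval. Comparing Taylor coefficients gives
\begin{equation}\label{eq:growth}
|f^{(n)}(y)|\le Cq^{-n}\max_j|f^{(n)}(x_j)|\qquad\text{for all }n\ge0.
\end{equation}
For $\rho>1$, let $n=n(\rho)$ maximize $|f^{(n)}(y)|\rho^n/n!$. Since $f$ is entire and not a polynomial, the maximum exists and is positive, and $n(\rho)\to\infty$ as $\rho\to\infty$. Using $|x_j-y|\le1$, we find
\[
|f^{(n)}(x_j)|\le\sum_{k\ge0}\frac{|f^{(n+k)}(y)|}{k!}
\le|f^{(n)}(y)|\sum_{k\ge0}\binom{n+k}{k}\rho^{-k}
=\frac{|f^{(n)}(y)|}{(1-1/\rho)^{n+1}}.
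\]
With \eqref{eq:growth}, this gives $1\le Cq^{-n}(1-1/\rho)^{-n-1}$, which fails for large $\rho$. Therefore $a$ is affine.

Let $\alpha=a'$, $D=a\,d/dx$, and $v_n(x)=f_x^{(n)}(0)=a(x)^nf^{(n)}(x)$. Then $v_{n+1}=(D-n\alpha)v_n$, so $v_n=P_n(D)f$ with $P_n$ monic of degree $n$. The $v_n$ are linear functionals of the curve $f_x\in V$, so they are linearly dependent. Hence $P(D)f=0$ on $U$ for some $P\ne0$, and this holds near $[0,1]$ by analyticity.

If $a$ had a zero $x_0\in[0,1]$, then $P(D)$ would multiply the $n$th Taylor coefficient of $f$ at $x_0$ by $P(\alpha n)$, with $\alpha\ne0$. This would force $f$ to be a polynomial. Thus $a>0$ on $[0,1]$, and $f\in\E$.
\end{proof}

For the last step, we need three results from real analytic geometry. In the first two, $Q$ is a compact cube and all functions are real analytic near $Q$.
\begin{enumerate}
\item[(A1)] The common zero set in $Q$ of any family of functions equals that of a finite subfamily. This follows from Frisch's theorem that the ring of analytic germs along $Q$ is Noetherian~\cite{frisch}.
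\item[(A2)] If every zero of $\Phi$ in $Q$ is a zero of $\Psi$, then $|\Phi|\ge c|\Psi|^\nu$ on $Q$ for some $c,\nu>0$. This is the {\L}ojasiewicz inequality~\cite[Theorem~6.4]{bm}.
\item[(A3)] Let $S\subset\R^k\times\R\times\R$ be definable in $\R_{\rm an}$, that is, given by a first-order formula in polynomials and analytic functions restricted to compact cubes. Put
\[
X_Y=\{x:(Y,x,a)\in S\text{ for some }a\}.
\]
Then either the sets $X_Y$ have uniformly bounded finite cardinality, or there are $Y$, an open interval $U$, and an analytic function $a$ on $U$ with $(Y,x,a(x))\in S$ for all $x\in U$. This combines uniform finiteness, definable choice, and analytic cell decomposition~\cite{vdm}.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:main}\,(ii)]
Let $r=2w+1$. For $x,a\in[0,1]$, define the rescaled jet
\[
J_R(x,a)=\big(a^if^{(i)}(x)\big)_{i=0}^R\in\R^{R+1}.
\]
Linear dependence of $r+1$ such vectors is expressed by the vanishing of minors, which are analytic near $[0,1]^{2(r+1)}$. By (A1), we can fix $R\ge r\ge3$ such that dependence of any $r+1$ vectors $J_R(x_j,a_j)$ implies dependence of the vectors $J_{R'}(x_j,a_j)$ for every $R'$. In that case, the spaces of linear relations form a decreasing sequence of nonzero subspaces of $\R^{r+1}$. They have a common nonzero element, so the germs $t\mapsto f(x_j+a_jt)$ are linearly dependent.

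Apply (A3) to
\[
S=\{(Y,x,a):Y\in\R^{(R+1)\times r},\ 0\le x\le1,\ 0<a\le1,\ J_R(x,a)\in{\rm range}\,Y\}.
\]
In the second alternative of (A3), any $r+1$ of the germs $f(x+a(x)t)$ would be linearly dependent. Lemma~\ref{lem:exact} would then give $f\in\E$. Hence the first alternative holds, and we fix $M>r$ such that every $X_Y$ has fewer than $M$ points.

For $(x_j,a_j)_{j=1}^M\in[0,1]^{2M}$, let $\Phi$ be the sum of the squares of all minors of order $r+1$ of the matrix with columns $J_R(x_j,a_j)$. Let
\[
\Psi=\prod_ja_j\prod_{i<j}(x_i-x_j).
\]
At a point where $\Phi=0$ and $\Psi\ne0$, the $x_j$ would be $M$ distinct points of one set $X_Y$. So there is no such point, and (A2) gives
\begin{equation}\label{eq:loj}
\Phi\ge c|\Psi|^\nu\qquad\text{on }[0,1]^{2M}.
\end{equation}
Here and below, constants depend only on $f$ and $w$.

Now let $u\in\HH_L^w$ and $N=wL$. Since $f$ is not affine, we can fix an interval $\Omega$ as in Lemma~\ref{lem:repeat}. Put
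\[
\delta=\gamma N^{-B_0},\qquad B_0=\max\{2,\nu M^2/2\},\qquad 0<\gamma\le c_0/M.
\]
Assume that $\varepsilon=\|f-u\|_{L^1}\le\delta^{R+1}$. Then \eqref{eq:hyp} holds, and we obtain $M$ intervals $[x_j,x_j+\lambda_j]$. Set $a_j=\lambda_j/\delta\in(0,1]$. By (a), we have $|\Psi|\ge cN^{-M^2}$ at this point.

Take any $r+1$ of these intervals. By Lemma~\ref{lem:rank}, there are coefficients $\mu_j$ with $\max_j|\mu_j|=1$ and $\sum_j\mu_ju(x_j+\lambda_jt)=0$ on $[0,1]$. By (b),
\[
\int_0^1\Big|\sum_j\mu_jf(x_j+\lambda_jt)\Big|\,dt\le C\delta^{R+1}.
\]
Taylor's formula and the equivalence of norms on polynomials of degree at most $R$ give
\[
\Big|\sum_j\mu_j\lambda_j^if^{(i)}(x_j)\Big|\le C\delta^{R+1},\qquad 0\le i\le R.
\]
Dividing by $\delta^i$, we see that every entry of $\sum_j\mu_jJ_R(x_j,a_j)$ is $O(\delta)$. Since the columns are bounded, all minors of order $r+1$ are $O(\delta)$. Inequality \eqref{eq:loj} now yields
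\[
cN^{-\nu M^2}\le\Phi\le C\delta^2\le C\gamma^2N^{-\nu M^2},
\]
where $c$ and $C$ do not depend on $\gamma$. This is false for a sufficiently small $\gamma=\gamma(f,w)$. Therefore $\varepsilon>\gamma^{R+1}(wL)^{-B_0(R+1)}$.
\end{proof}

\subsection{An explicit bound in width and depth}
The preceding proof does not give the exponent $B$ explicitly. For a specific function, Lemmas~\ref{lem:repeat} and~\ref{lem:rank} can give a bound that also allows the width to grow.

\begin{theorem}\label{thm:runge}
Let $f(x)=1/(1+x^2)$. There is an absolute constant $C$ such that
\[
\inf_{u\in\HH_L^w}\|f-u\|_{L^1(0,1)}\ge(2wL)^{-Cw}\qquad\text{for all }w,L\ge1.
\]
\end{theorem}

\begin{proof}
Take $\Omega=[0,1/2]$, $N=wL$, $M=2w+2$, and $\delta=c_0/(MN^2)$. Let $u\in\HH_L^w$ and $\varepsilon=\|f-u\|_{L^1}$. We may assume that $\varepsilon\le c_0\delta^3$, since otherwise the bound holds. Lemmas~\ref{lem:repeat} and~\ref{lem:rank} give $M$ intervals and coefficients $\mu_j$, numbered so that $|\mu_1|=\max_j|\mu_j|=1$, with
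\[
\int_0^1\Big|\sum_{j=1}^M\frac{\mu_j}{q_j(t)}\Big|\,dt\le\frac{M\varepsilon}{c_0},\qquad q_j(t)=1+(x_j+\lambda_jt)^2.
\]
Since $q_j\le2$ on $[0,1]$, the polynomial $p=\sum_j\mu_j\prod_{k\ne j}q_k$ satisfies $\|p\|_{L^1(0,1)}\le2^MM\varepsilon/c_0$. Its degree is less than $2M$. Expanding it in Legendre polynomials shows that the sum of the absolute values of its monomial coefficients is at most $C^M\varepsilon$. At the complex zero $t_1=({\rm i}-x_1)/\lambda_1$ of $q_1$, we therefore have
\[
\prod_{k\ne1}|q_k(t_1)|=|p(t_1)|\le(C/\lambda_1)^{2M}\varepsilon.
\]
Write $q_k(t_1)=(\zeta-{\rm i})(\zeta+{\rm i})$ with $\zeta=x_k+\lambda_kt_1$. Since ${\rm Im}\,\zeta>0$, we have $|\zeta+{\rm i}|\ge1$. Also,
\[
\zeta-{\rm i}=(x_k-{\rm i})-\frac{\lambda_k}{\lambda_1}(x_1-{\rm i}).
\]
Its modulus is at least the distance from $x_k-{\rm i}$ to the line $\R(x_1-{\rm i})$, which is $|x_k-x_1|/\sqrt{1+x_1^2}\ge\delta/2$. Since $\lambda_1\ge c_0\delta/N$, we obtain
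\[
\varepsilon\ge\Big(\frac\delta2\Big)^{M-1}\Big(\frac{c_0\delta}{CN}\Big)^{2M},
\]
which has the required form.
\end{proof}

Thus, for this function, hierarchical networks need $w\log(2wL)\ge cL$ to reach the error $2^{-L}$. A fixed width suffices for $1/(1+x)$.

\section{Concluding remarks}\label{sec:conclusion}
We have answered the extension question of~\cite{hlx} for ReLU DNNs whose meshes come from a scalar composition, with no restriction on the size of the weights. For chain networks in the uniform norm, the quadratic functions are the only $C^3$ functions with a rate better than $N^{-3}$. In $L^p$ they are joined by the logarithms. With any fixed number of channels, the analytic exceptions are exponential polynomials in $x$ or $\log|x-x_0|$, and each of these occurs at some width. These are the functions whose translates, or whose dilates about a point, span a finite-dimensional space. Within this class of networks, exponential convergence in the depth is therefore equivalent to such a symmetry of the target.

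Several questions remain. We do not know the optimal exponent in Theorem~\ref{thm:Lp}, or how the exponent in Theorem~\ref{thm:main}\,(ii) depends on the width for a general function. It would also be useful to classify the exceptional functions when several scalar generators control the activation pattern. Our proof of Lemma~\ref{lem:repeat} does not cover that case, because one generator can take exponentially many values at the nodes of another.

\end{document}
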